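# The Size and Persistence of Regularity Failures in Bilevel Optimization with a Constrained Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for bilevel optimization with a constrained lower level usually assume the linear independence constraint qualification (LICQ), the strict complementary slackness condition (SCSC), and a uniform second-order sufficient condition (SOSC). Jiang, He, Hong and Zhang gave examples in which no $C^2$-small perturbation enforces these conditions at every upper-level variable $x\in\mathbb R^n$. They also proved that a random perturbation enforces regularity at almost every $x$. We sharpen both results. For a prevalent problem, the set of $x$ at which a given condition fails within a bounded region is either empty or has positive and finite $(n-1)$-dimensional measure. This measure is lower semicontinuous under perturbations that are only $C^1$-small in the lower-level variable. Thus almost every problem with a single failure point is a robust counterexample. For the perturbation used by Jiang et al., we find the optimal dimension bound for the failure set at every order of smoothness. We also answer their open question: pointwise SOSC at every $x$ is prevalent if and only if $n=1$. Nevertheless, under LICQ it is Baire generic for all $n$ in the norm that they use.

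## 1 Introduction

In bilevel optimization a leader chooses $x$, and a follower responds by solving a problem that depends on $x$:

$$
\min_x\ f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)\in\operatorname*{argmin}_{y\in\mathcal Y(x)}g(x,y),\qquad \mathcal Y(x)=\{y\in\mathbb R^m: h_i(x,y)\le0,\ i=1,\dots,k\}.
$$

Hypergradient methods differentiate the follower's KKT system, and so they need that system to be regular.

Throughout, $n,m,k\ge1$, and $x$ ranges over a nonempty open set $\mathcal X\subset\mathbb R^n$, for instance a neighborhood of the leader's feasible set. A *problem* is a tuple $F=(g,h_1,\dots,h_k)$ of $C^2$ functions on $\Omega=\mathcal X\times\mathbb R^m$. The symbol $\nabla$ without a subscript refers to $y$, and $\mathcal L=g+\sum_i\lambda_ih_i$. We write $\mathcal H^s$ for Hausdorff measure, so $\mathcal H^0$ counts points.

**Definition 1.1.** LICQ holds at a feasible point if the gradients $\nabla h_i$ of the active constraints are linearly independent. SCSC holds at a KKT pair $(y,\lambda)$ if all active constraints have positive multipliers. The *critical cone* consists of the $d$ with $\nabla h_i^\top d\le0$ for all active $i$, with equality when $\lambda_i>0$. The *modulus* $\sigma$ is the minimum of $d^\top\nabla^2\mathcal L\,d$ over unit vectors in this cone ($+\infty$ if there are none). SOSC means $\sigma>0$. *Uniform SOSC* means that $\sigma$ has a positive lower bound over all local minimizers and all $x$.

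**Definition 1.2 (Prevalence).** A property is *prevalent* if there is a finite-dimensional space $\mathcal P$ of smooth perturbations such that, for every smooth $F$, the problem $F+p$ has the property for Lebesgue-almost every $p\in\mathcal P$.

This is the probe formulation of Hunt, Sauer and Yorke (1992). Jiang, He, Hong and Zhang (2026), henceforth JHHZ, apply it to two requirements.

**Statement 1.** LICQ, SCSC and uniform SOSC hold at every $x$.

**Statement 2.** LICQ, SCSC and SOSC hold at almost every $x$.

Here LICQ is imposed at feasible points, SCSC at KKT points, and SOSC at local minimizers. JHHZ prove that Statement 2 is prevalent and Statement 1 is not. The negative result rests on four examples, in each of which a global invariant takes different values at two upper-level variables. It does not tell us how typical such examples are.

> **Question 1:** Which violations of Statement 1 survive small perturbations, and how much of the violation survives?

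Statement 2, in turn, permits an exceptional set of full Hausdorff dimension.

> **Question 2:** How large is the exceptional set in Statement 2?

The last question is left open in Section 4.4 of JHHZ.

> **Question 3:** Is pointwise SOSC at every $x$ prevalent?

We answer all three in terms of the following sets.

**Definition 1.3 (Failure sets).** A point $(x,y)\in\Omega$ belongs to

- $Z_{\mathrm L}(F)$ if $y$ is feasible and LICQ fails;
- $Z_{\mathrm S}(F)$ if $y$ is a KKT point at which LICQ holds and SCSC fails;
- $Z_{\mathrm U}(F)$ if $y$ is a KKT point satisfying LICQ and SCSC, and there are $(x_j,y_j)\to(x,y)$ such that $y_j$ is a local minimizer at $x_j$ and $\sigma(x_j,y_j)\to0$;
- $Z_{\mathrm P}(F)$ if $y$ is a local minimizer and SOSC fails at some KKT pair $(y,\lambda)$.

Put $Z=Z_{\mathrm L}\cup Z_{\mathrm S}\cup Z_{\mathrm U}$, which contains $Z_{\mathrm P}$. For $W\subset\Omega$, let $\Sigma_T(F;W)$ and $\Sigma(F;W)$ be the projections of $Z_T(F)\cap W$ and $Z(F)\cap W$ to $\mathcal X$.

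Statement 1 implies $Z=\emptyset$. Conversely, all three conditions hold on any compact set disjoint from $Z$, because local minimizers with $\sigma\to0$ would accumulate at a point of $Z$. As in JHHZ, SOSC is defined only at KKT pairs. A local minimizer without a multiplier counts as a failure of LICQ.

### 1.1 Related work

**Regularity in bilevel optimization.** The closest work is JHHZ, whose prevalence theorems extend the single-level result of Spingarn and Rockafellar (1979). For unconstrained lower levels, Bolte et al. (2025) and Jiang et al. (2025) show that the Morse property at every $x$ is not dense. They also control the exceptional set for semialgebraic data. In particular, Jiang et al. (2025) bound its Minkowski dimension by $n-1$. Our bounds allow constraints and need no semialgebraicity.

**Generic parametric programs.** Jongen, Jonker and Twilt (1986) classify the generic degeneracies for $n=1$, and the local models in our proof of Theorem 2.1 are versions of theirs. For general $n$, Still (2019), as summarized by JHHZ, confines generic degeneracies to codimension $m+1$ in $(x,y)$-space. Polynomial probes for jet transversality go back to Hunt, Sauer and Yorke (1992). The upper bound in Theorem 2.1(a) is in the spirit of these results. The new content of that theorem lies in parts (b) and (c).

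It is classical in singularity theory that degenerate minima first appear in two-parameter families, as cusps that persist under smooth perturbations; see Bogaevsky (2002, Section 5). We use this example, and we show that its persistence at the $C^2$ level depends on whether derivatives in $x$ are controlled.

**Refined Sard theorems.** The upper bound in Theorem 3.1 applies the refined Sard theorem and the slicing inequality in Federer (1969). The matching examples adapt the Cantor-set idea of Whitney (1935).

### 1.2 Contributions

- We extend non-prevalence from particular examples to almost every problem that has a failure point (Theorem 2.1). JHHZ retain one bad value of $x$ under $C^2$-small perturbations. We retain, up to an arbitrarily small loss, the whole $(n-1)$-dimensional measure of the failure set under $C^1$-small perturbations.
- With the hypotheses and the perturbation of JHHZ, we improve "measure zero" to "dimension at most $n-1$". For $C^r$ data the optimal bound is $n-1+\max\{m/r,\,1/(r-1)\}$, capped at $n$ (Theorem 3.1). A quadratic perturbation gives dimension at most $n-1$ for $C^3$ data and all $m$, with an optimal volume bound for the nearly irregular set (Theorem 3.2).
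- We answer Question 3 in all dimensions (Theorem 4.1). We then show that pointwise SOSC, unlike uniform SOSC, can always be restored under LICQ by a perturbation that is $C^2$-small in $y$ (Theorem 4.2).

## 2 Non-Prevalence of LICQ, SCSC, and Uniform SOSC: Almost Every Failure Persists

This section answers Question 1. We show that failures typically lie along hypersurfaces in $\mathcal X$, and that a small perturbation can displace these hypersurfaces but cannot open a gap in them.

### 2.1 Perturbation Setup

A *window* is an open set $W$ with compact closure in $\Omega$. Let $\|F\|_{\ell,W}$ be the largest of the suprema over $W$ of the components of $F$ and their $y$-derivatives up to order $\ell$. Derivatives in $x$ are not controlled. JHHZ measure perturbations in this way with $\ell=2$.

Let $\mathcal P_\ell$ be the space of $(k+1)$-tuples of polynomials in $y$ of degree at most $\ell$. These perturbations do not depend on $x$.

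### 2.2 Persistence of the Failure Sets

**Theorem 2.1 (Size and persistence of failures).** *Let $F$ be smooth. For almost every $p\in\mathcal P_3$, the following hold for every $T\in\{\mathrm L,\mathrm S,\mathrm U\}$ and every window $W$.*

*(a) $\mathcal H^{n-1}(\Sigma_T(F+p;W))<\infty$.*

*(b) If $\Sigma_T(F+p;W)$ is nonempty, then $\mathcal H^{n-1}(\Sigma_T(F+p;W))>0$.*

*(c) For every $\eta>0$ there is $\epsilon>0$ such that every problem $\widetilde F$ with $\|\widetilde F-(F+p)\|_{1,W}<\epsilon$ satisfies*
$$
\mathcal H^{n-1}(\Sigma_T(\widetilde F;W))\ \ge\ \mathcal H^{n-1}(\Sigma_T(F+p;W))-\eta .
$$

For a prevalent problem, then, the presence of a failure point is both necessary and sufficient for failure to persist. No global invariant has to be compared, and no connectedness or boundedness assumption is needed.

The proof covers each failure set, up to a null set, by hypersurfaces with the following property: every short segment crossing the hypersurface contains a failure of every nearby problem. For LICQ and SCSC this comes from Brouwer's theorem. For uniform SOSC the perturbed Hessian is uncontrolled, so we instead follow a local minimizer until it disappears. Appendix B.2 contains the details.

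**Counterexample 2.2.** Assume $0\in\mathcal X$ after a translation, and set all unspecified functions equal to $-1$. Consider

$$
\mathrm L:\ h_1=x_1-|y|^2;\qquad
\mathrm S:\ g=\tfrac12|y|^2-x_1y_1,\ \ h_1=y_1;\qquad
\mathrm U:\ g=\tfrac13y_1^3-x_1y_1+\sum_{j\ge2}y_j^2 .
$$

At the origin these problems satisfy the local hypotheses of Step 2 (for L and S) or Steps 4–5 (for U) of Appendix B.2. Hence, for any window $W$ containing the origin, all problems close to them in $\|\cdot\|_{1,W}$ have $\mathcal H^{n-1}(\Sigma_T)>0$ for the indicated $T$.

Together with Theorem 2.1(a), this locates the exact threshold between Statements 1 and 2.

**Corollary 2.3 (Threshold for prevalence).** *For $T\in\{\mathrm L,\mathrm S,\mathrm U\}$ and $s\ge0$, the property $\mathcal H^s(\Sigma_T(F;\Omega))=0$ is prevalent if and only if $s>n-1$.*

**Remark 2.1.** For S and U, the $C^1$ norm cannot be replaced by the $C^0$ norm. Add $\epsilon\sum_j\sin(y_j/\epsilon^2)$ to $g$ in Counterexample 2.2, with $\epsilon$ small and the window fixed. In case S, we get $\partial g/\partial y_1>0$ on $\{y_1=0\}$, so no KKT point has an active constraint. In case U, stationarity forces $\cos(y_j/\epsilon^2)=O(\epsilon)$, so the Hessian is nonsingular at every stationary point.

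**Remark 2.2.** Linear perturbations would not suffice in Theorem 2.1(c). For $g=y^4-xy+by$ with no active constraints, uniform SOSC fails at $x=b$ for every $b$, and adding $\epsilon y^2$ repairs it.

## 3 Prevalence of LICQ, SCSC, and SOSC: Size of the Exceptional Set

We now turn to Question 2.

### 3.1 Linear and Constant Perturbations

Let $F_{b,a}=(g+b^\top y,\ h_1+a_1,\dots,h_k+a_k)$. This is the perturbation in Theorems 3.1–3.3 of JHHZ.

**Theorem 3.1 (Optimal dimension bound).** *Let $r\ge2$ be an integer, and put $\theta=\max\{m/r,\ 1/(r-1)\}$.*

*(a) If $F$ is $C^r$, then $\mathcal H^{n-1+\theta}(\Sigma(F_{b,a};\Omega))=0$ for almost every $(b,a)$. If $F$ is smooth, then $\Sigma(F_{b,a};\Omega)$ has Hausdorff dimension at most $n-1$ for almost every $(b,a)$.*

*(b) For every $\theta'<\min\{\theta,1\}$ there is a $C^r$ problem with $\mathcal X=\mathbb R^n$ such that $\Sigma(F_{b,a};\Omega)$ has dimension at least $n-1+\theta'$ whenever $\max_ia_i<1$.*

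For (a), we bound the dimension of the set of bad triples $(x,b,a)$ and then slice it. For (b), we build data whose critical values form a Cantor set, which the perturbation merely translates. See Appendix B.3.

### 3.2 Quadratic Perturbations

The excess dimension in Theorem 3.1 disappears under a slightly richer perturbation. In that case we can also bound the region around the failure set, where JHHZ observe that hypergradient formulas become unreliable.

**Theorem 3.2 (Volume of the nearly irregular set).** *Let $F$ be $C^3$, let $W$ be a window, and draw $p$ uniformly from a ball centered at $0$ in $\mathcal P_2$. There is a constant $C$, depending on $F$, $W$ and the ball, with the following property. For each $\epsilon\in(0,1]$ there are compact sets $B_\epsilon(p)\subset\mathbb R^n$ with*
$$
\mathbb E\,\operatorname{vol}B_\epsilon(p)\le C\epsilon ,
$$
*such that $B_\epsilon(p)$ contains the $\epsilon$-neighborhood of $\Sigma(\widetilde F;W)$ for every problem with $\|\widetilde F-(F+p)\|_{2,W}\le\epsilon$. Almost surely, $\Sigma(F+p;W)$ has finite $\mathcal H^{n-1}$-measure and upper Minkowski dimension at most $n-1$.*

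The linear rate is optimal. Indeed, in Counterexample 2.2 the failure set meets every segment of a fixed open family of parallel segments for all small $p$. The theorem follows from a covering argument, given in Appendix B.4.

## 4 Gap Between Pointwise and Uniform SOSC

Uniform SOSC fails in codimension one, at points where a local minimizer ceases to be one. Pointwise SOSC imposes nothing at such points, and it behaves differently.

### 4.1 Prevalence of Pointwise SOSC

Write $y=(t,z)\in\mathbb R\times\mathbb R^{m-1}$. For $n\ge2$, consider the cusp problem

$$
g=\tfrac14t^4+\tfrac12x_1t^2-x_2t+\tfrac12|z|^2,\qquad h_1=|y|^2-9,\qquad h_2=\dots=h_k=-1 \tag{4.1}
$$

on $I\times K$, where $I=[-1,1]^n$ and $K=\{|t|\le4,\ |z|\le4\}$.

**Theorem 4.1 (Pointwise SOSC fails in codimension two).**

*(a) Let $F$ be $C^4$. For almost every $p\in\mathcal P_3$ and every window $W$, the set $\Sigma_{\mathrm P}(F+p;W)$ is empty if $n=1$ and has finite $\mathcal H^{n-2}$-measure if $n\ge2$.*

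*(b) Let $n\ge2$, and let $\widetilde F$ be sufficiently close to (4.1) in $C^2(I\times K)$, with derivatives in both $x$ and $y$ included. Then LICQ and SCSC hold throughout $I\times K$. Moreover, for every $(x_3,\dots,x_n)\in[-1,1]^{n-2}$ there is $(x_1,x_2)\in[-1,1]^2$ such that SOSC fails at a global minimizer of $\widetilde g(x,\cdot)$ over $\widetilde{\mathcal Y}(x)\cap K$. This minimizer lies in the interior of $K$.*

*In particular, pointwise SOSC at every $x$ is prevalent if and only if $n=1$.*

Part (a) is a dimension count. The usual proof of the stability of a cusp uses fourth derivatives, so it does not give (b). We use monotonicity in $x_2$ instead. See Appendix B.5.

### 4.2 Restoring Pointwise SOSC

Theorem 4.1(b) controls derivatives in $x$, while the counterexamples of JHHZ do not. The next result shows that this difference is unavoidable.

Let $\mathcal X_0\subset\mathcal X$ be compact, and let $K\subset\mathbb R^m$ now be a closed ball. Let $\mathfrak B$ be the Banach space of continuous maps $\mathcal X_0\to C^2(K)$, with norm $\|g\|=\sup_x\|g(x,\cdot)\|_{C^2(K)}$.

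**Theorem 4.2 (Removal of degenerate minimizers).** *Let the constraints be smooth. Suppose that for every $x\in\mathcal X_0$ the set $\mathcal Y(x)$ is nonempty, lies in the interior of $K$, and satisfies LICQ.*

*(a) For every objective in a dense $G_\delta$ subset of $\mathfrak B$, SOSC holds at every local minimizer for every $x\in\mathcal X_0$.*

*(b) Let $g$ be smooth and satisfy SCSC for every $x\in\mathcal X_0$. Then there are smooth functions $s$ with $\|s\|$ arbitrarily small such that $g+s$ satisfies SCSC for every $x\in\mathcal X_0$, and its modulus has a positive lower bound over all global minimizers and all $x\in\mathcal X_0$.*

Near a degenerate global minimizer the objective is almost flat along a feasible curve. We place $n+2$ small balls on this curve and arrange that, for each $x$, at least one of them contains no global minimizer. In such a ball we can shape a strongly convex well and then lower it until it takes over, without creating a degenerate global minimizer along the way. Appendix B.6 carries this out.

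Part (b) applies to (4.1). It also applies to Counterexample 2.10 of JHHZ, where the obstruction to uniform SOSC can therefore be confined to local minimizers that are not global.

## 5 Conclusion

For a prevalent problem, each of LICQ, SCSC and uniform SOSC either has no failure point or fails on a set of dimension exactly $n-1$. In the second case no sufficiently $C^1$-small perturbation removes the failure. Pointwise SOSC at every $x$ is prevalent only for $n=1$, although under LICQ it is Baire generic in $\mathfrak B$ for all $n$. The objectives in Theorem 4.2(a) are $C^2$ in $y$ but only continuous in $x$. We obtain smooth ones for global minimizers, and we do not know whether smooth ones suffice for all local minimizers.

# Appendix

## A Definitions and Auxiliary Results

We use the following standard facts.

**(F1) Parametric transversality** (Guillemin and Pollack, 1974). If $\Psi(z,p)$ is a smooth submersion and $V$ is a submanifold of its target, then $\Psi(\cdot,p)$ is transverse to $V$ for almost every $p$.

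**(F2) Refined Sard theorem** (Federer, 1969, 3.4.3). Let $G$ be a $C^r$ map from an open subset of $\mathbb R^N$ to a Euclidean space, with $r\ge1$, and let $0\le\nu<N$. Then the image of $\{\operatorname{rank}DG\le\nu\}$ is $\mathcal H^{\nu+(N-\nu)/r}$-null.

**(F3) Slicing** (Federer, 1969, 2.10.25). If $E\subset\mathbb R^n\times\mathbb R^N$ is $\mathcal H^{s+N}$-null, then $\{x:(x,c)\in E\}$ is $\mathcal H^s$-null for almost every $c\in\mathbb R^N$.

**(F4) Covering** (Yomdin and Comte, 2004, Chapter 5). A bounded semialgebraic set of dimension at most $s$ can be covered by $O(\epsilon^{-s})$ balls of radius $\epsilon\le1$.

**(F5) Self-similar sets** (Hutchinson, 1981). A nonempty compact set that is the disjoint union of $N$ similar copies of itself with ratio $\gamma<1$ has Hausdorff dimension $\log N/\log(1/\gamma)$.

**(F6) Stability of zeros.** Suppose a $C^1$ map between spaces of equal dimension has a zero with invertible derivative. On any sufficiently small closed ball around that zero, every continuous map uniformly close enough to it has a zero. This follows from Brouwer's theorem.

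**(F7) Optimality conditions** (Nocedal and Wright, 2006, Theorems 12.1, 12.5, 12.6). Under LICQ, a local minimizer is a KKT point with $\sigma\ge0$. A KKT point with $\sigma>0$ is a strict local minimizer.

**Notation.** For an index set $J$, let $A=\nabla h_J$ be the matrix with rows $\nabla h_j^\top$, $j\in J$, and let $H=\nabla^2\mathcal L$. At a KKT point with LICQ and active set $J$,

$$
\lambda_J=-(AA^\top)^{-1}A\nabla g. \tag{A.1}
$$

The *reduced Hessian* is the restriction of the form $H$ to $\ker A$. A feasible point with LICQ is a limit of strictly feasible points, as one sees by moving in a direction $d$ with $Ad<0$.

**Folds.** Let $Z'$ be the set of KKT points with LICQ and SCSC at which the reduced Hessian is positive semidefinite and singular. By (A.1), all KKT points near a KKT point with LICQ and SCSC have the same active set, and $\sigma$ is continuous on them. Hence $Z_{\mathrm U}\subset Z'$.

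At a point of $Z'$ with nullity one there is a pair $(d,\zeta)$, unique up to sign, with $|d|=1$, $Ad=0$ and $Hd+A^\top\zeta=0$. For $C^3$ data, put

$$
\tau=\nabla^3\mathcal L[d,d,d]+3\sum_{j\in J}\zeta_j\,d^\top\nabla^2h_j\,d .
$$

Let $y(s)$ be a $C^3$ curve in $\{h_J(x,\cdot)=0\}$ through the point, with velocity $d$. Along it, $g=\mathcal L$. At $s=0$ the first two derivatives of this function vanish, and the third is

$$
\nabla^3\mathcal L[d,d,d]+3d^\top Hy''=\nabla^3\mathcal L[d,d,d]-3\zeta^\top Ay''=\tau .
$$

We call the point a *fold* if $\tau\ne0$. A fold is not a local minimizer.

**Lemma A.1.** *Let $\mathcal Z$ be a manifold. Let $\Phi:\mathcal Z\times\mathcal P_3\to\mathbb R^s$ be smooth, with each $\Phi(z,\cdot)$ affine and surjective. Let $\Delta(z,p)$ be smooth, polynomial in $p$, and not identically zero on $\{p:\Phi(z,p)=0\}$ for any $z$. Then, for almost every $p$, zero is a regular value of $\Phi(\cdot,p)$, and $\{\Delta(\cdot,p)\neq0\}$ is dense in $\{\Phi(\cdot,p)=0\}$.*

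*Proof.* The manifold $\mathcal M=\Phi^{-1}(0)$ is a bundle of affine spaces over $\mathcal Z$. The set $\{\Delta=0\}$ is null in each fiber, hence null in $\mathcal M$.

The regular points of the projection $\mathcal M\to\mathcal P_3$ are those at which $D_z\Phi$ is surjective. By Sard's theorem, almost every $p$ is a regular value. Cover the regular points by countably many charts in which the projection is linear. Fubini's theorem in these charts shows that $\{\Delta=0\}$ is null in almost every fiber. For zero-dimensional fibers, null means empty. ∎

## B Detailed Proofs

### B.1 Two Dimension Counts

Let $j^\ell F(x,y)\in\mathcal P_\ell$ be the Taylor polynomial of $u\mapsto F(x,y+u)$. We give $\mathcal P_\ell$ the norm that takes the maximum over all components and their derivatives at $0$.

**Lemma B.1.** *Let $F$ be $C^{\ell+1}$, $W$ a window, and $P\subset\mathcal P_\ell$ a closed ball. Let $D\subset\mathcal P_\ell$ be semialgebraic of codimension at least $m+c$, where $c\ge1$. For $\epsilon\in(0,1]$, let $E_\epsilon$ be the closure of the set of $(x,p)\in\mathbb R^n\times P$ such that*
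$$
|x-x'|\le\epsilon\quad\text{and}\quad\operatorname{dist}\big(j^\ell(F+p)(x',y),D\big)\le\epsilon\qquad\text{for some }(x',y)\in W .
$$
*Then $\operatorname{vol}E_\epsilon\le C\epsilon^c$. Moreover, for almost every $p\in\mathcal P_\ell$, the set*
$$
\Sigma_p=\{x:\ j^\ell(F+p)(x,y)\in D\text{ for some }y\text{ with }(x,y)\in W\}
$$
*has finite $\mathcal H^{n-c}$-measure if $c\le n$, and is empty if $c>n$.*

*Proof.* Let $N=\dim\mathcal P_\ell$ and $T_yp=p(y+\cdot)$, so that $j^\ell(F+p)=j^\ell F+T_yp$. The map
$$
(x,y,z)\mapsto\big(x,\ T_{-y}(z-j^\ell F(x,y))\big)
$$
is $C^1$, hence Lipschitz on compact sets. The set $E_\epsilon$ lies within $O(\epsilon)$ of the image of $W\times D'$, where $D'$ is a fixed bounded part of $D$. By (F4), $E_\epsilon$ is covered by $O(\epsilon^{-(n+m)-(N-m-c)})$ balls of radius $O(\epsilon)$ in $\mathbb R^{n+N}$. This gives the volume bound.

The slice of $E_\epsilon$ at $p$ contains the $\epsilon$-neighborhood of $\Sigma_p$. By Fubini's theorem and Fatou's lemma, for almost every $p\in P$ this neighborhood has volume $O(\epsilon^c)$ along some sequence $\epsilon\to0$. Along that sequence, a maximal $2\epsilon$-separated subset of $\Sigma_p$ has $O(\epsilon^{c-n})$ points, and the balls of radius $2\epsilon$ around them cover $\Sigma_p$. Both conclusions follow, since $P$ is arbitrary. ∎

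**Lemma B.2.** *There are semialgebraic sets $D_1\subset\mathcal P_2$ and $D_2\subset\mathcal P_3$, of codimension at least $m+1$ and $m+2$ respectively, with the following properties. For every problem, $j^2F\in D_1$ on $Z$. For every $C^3$ problem, $j^3F\in D_2$ on $Z_{\mathrm P}$ and at all points of $Z'$ that are not folds.*

*Proof.* The values and derivatives of the components of $F$ are independent coordinates on $\mathcal P_\ell$. All conditions below are semialgebraic in these coordinates, and there are finitely many cases.

Fix the active set $J$, and put $q=|J|$ and $\rho=\operatorname{rank}A$. The equations $h_J=0$ have codimension $q$. The rank condition has codimension $(q-\rho)(m-\rho)$. Stationarity places $\nabla g$ in the row space of $A$, which adds $m-\rho$. Under LICQ the multiplier depends only on first derivatives. Singularity of $H$ on a given nonzero subspace is then one further condition on $\nabla^2g$.

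*The set $D_1$.* On $Z_{\mathrm L}$ we have $q\ge\rho+1$, so $q+(q-\rho)(m-\rho)\ge m+1$. On $Z_{\mathrm S}$, the vector $\nabla g$ lies in the span of $q-1$ rows, which gives $q+(m-q+1)=m+1$. On $Z'$ we get $q+(m-q)+1=m+1$.

*The set $D_2$.* There are three cases.

1. *LICQ and SCSC hold.* A point of $Z_{\mathrm P}$ then lies in $Z'$ and is not a fold, so it suffices to treat non-folds in $Z'$. Nullity at least two imposes three conditions on $\nabla^2g$. Nullity one with $\tau=0$ imposes one condition on $\nabla^2g$ and one on $\nabla^3g$. The total is at least $m+2$.

2. *The point is in $Z_{\mathrm P}$, LICQ holds, and SCSC fails.* The values and first derivatives already contribute $m+1$. By (F7), some critical $d\ne0$ has $d^\top Hd=0$. Let $J'=\{i\in J:\nabla h_i^\top d=0\}$. All vectors of $\ker\nabla h_{J'}$ near $d$ are critical, so $d$ locally minimizes the form $H$ on that subspace. The form is therefore singular there, which is one more condition.

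3. *The point is in $Z_{\mathrm P}$ and LICQ fails.* With $e=q-\rho\ge1$, the count for a KKT point is $m+e+e(m-\rho)$. This is at least $m+2$ unless $e=1$ and $\rho=m$, when it equals $m+1$. In that case, failure of SOSC provides a critical $d\ne0$. It is orthogonal to all gradients with positive multipliers, so $\nabla g$ lies in the span of at most $m-1$ rows. This is one more condition. ∎

### B.2 Proof of Theorem 2.1

Part (a) follows from Lemma B.1, applied to the preimage of $D_1$ in $\mathcal P_3$ and to a countable exhaustion of $\Omega$ by windows. For the rest of the proof we write $F$ for $F+p$.

Fix $T$ and $W$. A nonempty smooth hypersurface $S\subset\Sigma_T(F;W)$ is a *wall* if it has the following property. For every $x_0\in S$, every unit vector $e$ not tangent to $S$ at $x_0$, and every $\delta>0$,

$$
\big(x+[-\delta,\delta]e\big)\cap\Sigma_T(\widetilde F;W)\ne\emptyset\quad\text{whenever }|x-x_0|\text{ and }\|\widetilde F-F\|_{1,W}\text{ are small enough.} \tag{B.1}
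$$

For $n=1$, a hypersurface is a discrete set. Steps 1–5 prove the following claim, with an exceptional set of $p$ that does not depend on $W$.

**Claim.** *For almost every $p$, the set $\Sigma_T(F;W)$ is the union of countably many walls and an $\mathcal H^{n-1}$-null set. If it is nonempty, it contains a wall.*

**Step 1 (Equations for L and S):** We use the following systems $\Phi(x,w)=0$, each with a list of *side functions*.

- For L, take $1\le|J|\le m+1$ and $w=(y,\mu)$, with $\mu$ in the unit sphere of $\mathbb R^J$. Put $\Phi=(h_J,\ A^\top\mu)$. The side functions are $-h_l$, $l\notin J$.
- For S, take $i\in J$, $|J|\le m$, and $w=(y,\lambda)$ with $\lambda\in\mathbb R^{J\setminus i}$. Put $\Phi=(h_J,\ \nabla g+\nabla h_{J\setminus i}^\top\lambda)$. The side functions are $-h_l$, $l\notin J$, and $\lambda_j$, $j\in J\setminus i$.

In both cases the number of equations is $\dim w+1$. Let $M$ be the set of solutions with $(x,y)\in W$. For S we also require that $A$ have full row rank.

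Every point of $Z_T\cap W$ lifts to a point of one such $M$ with nonnegative side functions. For L, take $J$ to be a minimal dependent subset of the active set. Conversely, every point of $M$ with positive side functions gives a point of $Z_T\cap W$.

The map $\Phi$, together with any subfamily of the side functions, is a submersion in $(x,w,p)$. By (F1), for almost every $p$ the set $M$ is an $(n-1)$-manifold, and the side functions vanishing at any point of $M$ have independent differentials on $M$. Hence the set $M^+$ where all side functions are positive is dense in the set where all are nonnegative. The difference of these two sets lies in finitely many $(n-2)$-manifolds, and is empty if $n=1$.

Now apply Lemma A.1 with $\Delta=\det(D_w\Phi^\top D_w\Phi)$. Since $p$ prescribes the derivatives at $y$ freely, it suffices to find one choice of derivatives with $\Phi=0$ and $D_w\Phi$ injective.

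- For L, choose $A$ of rank $|J|-1$ with $A^\top\mu=0$, and $\sum_j\mu_j\nabla^2h_j=I$. A kernel vector satisfies $A\dot y=0$, $\dot y+A^\top\dot\mu=0$ and $\dot\mu\perp\mu$. Thus $\dot y=0$, and then $\dot\mu=0$.
- For S, choose $A$ of full row rank and $H=I$, and argue in the same way.

So $M^*=M^+\cap\{\Delta\ne0\}$ is dense in $M^+$. The projection $M\to\mathcal X$ is an immersion exactly where $\Delta\ne0$. By (F2) with $r=1$, the image of $\{\Delta=0\}$ is $\mathcal H^{n-1}$-null. For $n=1$ that set is empty.

**Step 2 (Walls for L and S):** Near a point $(x_0,w_0)\in M^*$, the projection embeds $M^*$ as a hypersurface $S$. If $e$ is not tangent to $S$ at $x_0$, the square system $(t,w)\mapsto\Phi(x_0+te,w)$ has invertible derivative at $(0,w_0)$.

Take a small closed ball around $(0,w_0)$ on which $|t|\le\delta$ and the open conditions defining $M^+$ hold. These conditions and $\Phi$ involve only values and first $y$-derivatives of the data. So if $|x-x_0|$ and $\|\widetilde F-F\|_{1,W}$ are small, the open conditions persist, and $\widetilde\Phi(x+te,w)$ has a zero in the ball by (F6). This is (B.1).

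The same argument applies at every point of $S$, so $S$ is a wall. Countably many such neighborhoods cover $M^*$. With Step 1, this proves the Claim for L and S.

**Step 3 (Folds are dense in $Z'$):** Fix $J$ with $|J|<m$. Let $V_c$ be the set of pairs $(A,H)$ such that $A$ has full row rank and $H$ is positive semidefinite with nullity $c$ on $\ker A$.

Near a point of $V_c$, choose a basis of $\ker A$ depending smoothly on $A$, with $H$ positive definite on the span of its first $m-|J|-c$ vectors. Let $R(A,H)$ be the Schur complement of that block. The map $R$ is a submersion to the symmetric $c\times c$ matrices, and the reduced Hessian is congruent to $I\oplus R$. Locally $V_c=R^{-1}(0)$, so $V_c$ is a manifold.

For almost every $p$ and all $J$ and $c$, the following hold, with $\lambda\in\mathbb R^J$.

- **(G1)** Zero is a regular value of $(x,y,\lambda)\mapsto(h_J,\nabla\mathcal L)$.
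- **(G2)** The map $(x,y,\lambda)\mapsto(h_J,\nabla\mathcal L,A,H)$ is transverse to $\{0\}\times\{0\}\times V_c$.
- **(G3)** Points with $\tau\ne0$ are dense among the solutions $(x,y,\lambda,d,\zeta)$, $|d|=1$, of $(h_J,\ \nabla\mathcal L,\ Ad,\ Hd+A^\top\zeta)=0$.

Indeed, all three maps are affine and surjective in $p$. So (G1) and (G2) follow from (F1). Statement (G3) follows from Lemma A.1, because $\nabla^3g$ can be varied without changing the equations.

At a point of $Z'$ with nullity $c\ge2$, (G2) says that $(h_J,\nabla\mathcal L,R)$ is a submersion. It therefore takes the values $(0,0,\operatorname{diag}(0,t,\dots,t))$, with small $t>0$, at points arbitrarily nearby. Positivity of the multipliers and inactivity of the other constraints persist, so these are points of $Z'$ with nullity one.

By (G3), each point of nullity one is in turn a limit of folds, since the remaining eigenvalues stay positive. Thus folds are dense in $Z'$. By Lemmas B.1 and B.2, the other points of $Z'$ project to an $\mathcal H^{n-1}$-null set.

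**Step 4 (Local form of a fold):** Let $(x_0,y_0)\in W$ be a fold with active set $J$, at which (G1) holds. By LICQ there are smooth $x$-dependent coordinates $(u,v)$ for $y$, centered at the fold, with $v=h_J$. Here $\nabla_vg<0$. So nearby KKT points have $v=0$, and they are exactly the critical points of $G(x,u)=g|_{v=0}$.

Write $u=(s,u')$, where the $s$-axis is the kernel of $\nabla^2_{uu}G$ at the fold. Then $\nabla^2_{u'u'}G\succ0$. Solve $\nabla_{u'}G=0$ for $u'$ and substitute into $G$ to get a function $\phi(x,s)$. KKT points correspond to $\phi_s=0$, and their reduced Hessian is congruent to $\phi_{ss}\oplus I$. At the fold, $\phi_s=\phi_{ss}=0$, and $\phi_{sss}\ne0$ because $\tau\neq0$.

In these coordinates, (G1) says that $(v,\nabla_ug,\nabla_vg+\lambda)$ has surjective derivative. Hence so does $(x,u)\mapsto\nabla_uG$. The $u$-derivative of $G_s$ vanishes at the fold, so $\nabla_x\phi_s=\nabla_xG_s\ne0$ there.

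Solve $\phi_{ss}=0$ for $s=s(x)$. The nearby points of $Z'$ are all folds, and they project onto the hypersurface $S=\{x:\phi_s(x,s(x))=0\}$, whose normal is $\nabla_x\phi_s$.

Let $e$ be a unit vector not tangent to $S$ at $x_0$. The equation $\phi_s(x_0+te,s)=0$ has the local solution $t=\vartheta(s)$, with $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''(0)\ne0$. After changing the sign of $e$ if necessary, $\vartheta''(0)<0$. Near $y_0$ there is then no KKT point for $t>0$, only $y_0$ for $t=0$, and two for small $t<0$.

Since $\phi_{ss}=-\phi_{st}\vartheta'$ on this curve, one of the two has $\phi_{ss}>0$. It is a strict local minimizer, and its modulus tends to $0$ as $t\uparrow0$. So every fold belongs to $Z_{\mathrm U}$.

**Step 5 (Walls for U):** By Step 4, we can choose a small closed ball $B$ around $y_0$ and then $\delta'\in(0,\delta]$ such that $(x_0+[-\delta',\delta']e)\times B\subset W$ and the following hold on this product.

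1. We have $h_l<0$ for $l\notin J$, the matrix $A$ has full row rank, and the vector $\lambda_J$ defined by (A.1) is positive.
2. There is no KKT point with $y\in\partial B$, and none with $t=\delta'$.
3. For $t=-\delta'$ there is a local minimizer in the interior of $B$.

We check that these persist when $x_0$ and $F$ are replaced by $x$ and $\widetilde F$, with $|x-x_0|$ and $\|\widetilde F-F\|_{1,W}$ small. This is clear for property 1. Given property 1, the KKT points are exactly the zeros of $|h_J|+|\nabla g+A^\top\lambda_J|$. This function involves only first-order data, so property 2 persists by compactness.

For property 3, take a small closed ball in the interior of $B$ on which the original strict local minimizer $\bar y$, its center, is the unique minimizer. Since $\bar y$ is a limit of strictly feasible points, the perturbed problems have minimizers on this ball, and these converge to $\bar y$. They are eventually interior to the ball, and so they are local minimizers.

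Now let $t^*$ be the supremum of those $t\in[-\delta',\delta']$ for which $\widetilde F$ has a local minimizer in $B$ at $x+te$. Choose such $t_j\to t^*$, with local minimizers $y_j\to y^*$. By property 1, $y^*$ is a KKT point with LICQ, SCSC and active set $J$, and the moduli at $y_j$ converge to its modulus $\sigma^*\ge0$. By property 2, $y^*$ is interior to $B$ and $t^*<\delta'$.

If $\sigma^*>0$, the implicit function theorem would continue $y^*$ as a local minimizer beyond $t^*$. Hence $\sigma^*=0$, and $(x+t^*e,y^*)\in Z_{\mathrm U}(\widetilde F)$. This is (B.1).

So $S$ is a wall. Since $Z_{\mathrm U}\subset Z'$, Step 3 now gives the Claim for U. Part (b) follows from the Claim.

**Step 6 (Lower semicontinuity):** Let $\kappa>0$. Cover the walls by countably many relatively open pieces, each the graph of a smooth $\kappa$-Lipschitz function over an open subset of a hyperplane $e_i^\perp$. By part (a) and inner regularity, there are finitely many disjoint compact sets $C_i$ in these pieces with
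$$
\sum_i\mathcal H^{n-1}(C_i)\ge\mathcal H^{n-1}(\Sigma_T(F;W))-\kappa .
$$

Choose $\delta$ so that the closed $\delta$-neighborhoods of the $C_i$ are disjoint. By (B.1) and compactness, there is $\epsilon>0$ such that all segments $x+[-\delta,\delta]e_i$, $x\in C_i$, meet $\Sigma_T(\widetilde F;W)$ whenever $\|\widetilde F-F\|_{1,W}<\epsilon$.

The part of $\Sigma_T(\widetilde F;W)$ in the $i$-th neighborhood thus has a projection to $e_i^\perp$ that contains the projection of $C_i$. Projections do not increase Hausdorff measure, so
$$
\mathcal H^{n-1}(\Sigma_T(\widetilde F;W))\ge(1+\kappa^2)^{-(n-1)/2}\sum_i\mathcal H^{n-1}(C_i).
$$
Taking $\kappa$ small proves (c). ∎

### B.3 Proof of Theorem 3.1

**Step 1 (Upper bound):** Fix $J$ and put $q=|J|$.

If LICQ fails and $J$ is a minimal dependent set of active constraints, then $q\le m+1$, and $(x,-a_J)$ is a critical value of $(x,y)\mapsto(x,h_J)$. For $q\le m$, (F2) shows that these values are null in dimension $n+q-1+(m-q+1)/r$, which is at most $n+q-1+\theta$. For $q=m+1$, the entire image has dimension at most $n+q-1$.

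At a point of $Z_{\mathrm S}(F_{b,a})$ or $Z_{\mathrm U}(F_{b,a})$ with active set $J$, the triple $(x,-b,-a_J)$ is a value of the $C^{r-1}$ map
$$
(x,y,\lambda_J)\mapsto(x,\ \nabla g+A^\top\lambda_J,\ h_J)
$$
between spaces of dimension $N=n+m+q$. For $Z_{\mathrm S}$, it lies in the image of a hyperplane $\{\lambda_i=0\}$, which has dimension at most $N-1$. For $Z_{\mathrm U}$, the reduced Hessian is singular, so it is a critical value. By (F2), the critical values are null in dimension $N-1+1/(r-1)$.

Apply (F3) in each of these finitely many cases. This proves (a) for finite $r$. The smooth case follows by letting $r\to\infty$.

**Step 2 (A Cantor construction):** Fix an integer $M\ge2$ and put $\varrho=1/(2M)$. Divide $Q=[0,1]^m$ into $M^m$ equal cubes, and let $Q_0,\dots,Q_{M^m-1}$ be the concentric closed cubes of side $\varrho$. Iterating gives cubes of side $\varrho^i$ in generation $i$, and a limiting Cantor set $\mathcal C$.

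Let $\pi_{Q'}$ be the homothety from a cube $Q'$ onto $Q$. For $\psi\in C_c^\infty(\operatorname{int}Q)$ and an integer $s\ge0$, put $\gamma=\varrho^s/2$ and
$$
w=\sum_{i\ge0}\gamma^i\sum_{Q'\text{ in generation }i}\psi\circ\pi_{Q'} .
$$
The supports within a generation are disjoint, so the $i$-th term has $C^s$ norm $O(2^{-i})$. Hence $w\in C^s$. Below, all unspecified data equal $-1$.

**Step 3 (Sharpness for $m\ge2$):** Here $\theta=m/r$. Take $s=\max\{r,m\}$, and let $\psi=j$ near $Q_j$. Then $\nabla w=0$ on $\mathcal C$, and
$$
w(\mathcal C)=\Big\{\sum_{i\ge0}j_i\gamma^i:\ j_i\in\{0,\dots,M^m-1\}\Big\}.
$$
Since $\gamma M^m<1$, (F5) applies and gives dimension $m\log M/\log(1/\gamma)$. This tends to $m/s=\min\{\theta,1\}$ as $M\to\infty$. For $h_1=w(y)-x_1$, the perturbed problem violates LICQ on $(a_1+w(\mathcal C))\times\mathbb R^{n-1}$.

**Step 4 (Sharpness for $m=1$):** Here $\theta=1/(r-1)$. Take $s=r-2$. Choose $\psi\ge0$ vanishing on every $Q_j$ and positive somewhere in each gap between consecutive $Q_j$. Then $w\ge0$, and $w=0$ on $\mathcal C$.

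Put $u(y)=\int_0^yw$. On $Q_j$ we have $u=\text{const}+\gamma\varrho\,u\circ\pi_{Q_j}$, and the intervals $u(Q_j)$ are disjoint. By (F5), $u(\mathcal C)$ has dimension $\log M/\log(1/(\gamma\varrho))$, which tends to $1/(r-1)$.

The objective $g=\int_0^yu-x_1y$ is $C^r$ and convex in $y$. For $x_1\in b+u(\mathcal C)$, the perturbed problem has a global minimizer with zero second derivative and no active constraint. ∎

### B.4 Proof of Theorem 3.2

Apply Lemma B.1 with $\ell=2$, $D=D_1$ and $c=1$, and let $B_\epsilon(p)$ be the slice of $E_\epsilon$ at $p$. By Lemma B.2 it contains the stated neighborhoods, and Fubini's theorem bounds its expected volume. Lemma B.1 also gives the finiteness of $\mathcal H^{n-1}$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\operatorname{vol}B_{2^{-j}}(p)\le j^22^{-j}$ for all large $j$. This bounds the upper Minkowski dimension by $n-1$. ∎

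### B.5 Proof of Theorem 4.1

Part (a) follows from Lemmas B.1 and B.2 with $\ell=3$, $D=D_2$ and $c=2$. For (b), let $\epsilon$ be the $C^2(I\times K)$ distance from $\widetilde F$ to (4.1).

**Step 1 (LICQ and SCSC):** Only $\widetilde h_1$ can be active, and then $|y|=3+O(\epsilon)$. At such points $y^\top\nabla\widetilde h_1=18+O(\epsilon)$, and
$$
y^\top\nabla\widetilde g\ \ge\ t^4-2t^2-|t|+9-O(\epsilon)\ \ge\ 5-O(\epsilon).
$$
So LICQ holds, and no KKT point has an active constraint.

**Step 2 (Reduction to one variable):** The function $\widetilde g(x,t,\cdot)$ is strongly convex on $\{|z|\le4\}$. Its minimizer $z(x,t)$ is $C^1$, and both it and its first derivatives are $O(\epsilon)$. The $t$-derivative of $\widetilde g(x,t,z(x,t))$ is
$$
\psi(x,t)=\widetilde g_t(x,t,z(x,t))=t^3+x_1t-x_2+O(\epsilon),
$$
where the error is $O(\epsilon)$ in $C^1$. Also, $\psi_t$ is the Schur complement of the $z$-block in $\nabla^2\widetilde g$.

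**Step 3 (A degenerate global minimizer):** Fix $x_3,\dots,x_n$. The function $\psi$ is strictly decreasing in $x_2$. For $|x_1|\le1$ and $|t|\le\frac12$ we have $|t^3+x_1t|\le\frac58$, so $\psi=0$ has a unique solution $x_2=\xi(x_1,t)\in(-1,1)$. This solution is $C^1$, and
$$
\xi=t^3+x_1t+O(\epsilon),\qquad \xi_t=-\psi_t/\psi_{x_2}=3t^2+x_1+O(\epsilon).
$$

The continuous function $x_1\mapsto\min_{|t|\le1/2}\xi_t$ equals $x_1+O(\epsilon)$, so it vanishes at some $x_1^*=O(\epsilon)$. Let $t^*$ attain this minimum, and put $x_2^*=\xi(x_1^*,t^*)$. Then $t^*=O(\sqrt\epsilon)$ and $x_2^*=O(\epsilon)$.

Since $\xi(x_1^*,\cdot)$ is nondecreasing and $\psi$ decreases in $x_2$, we have $(t-t^*)\psi(x^*,t)\ge0$ for $|t|\le\frac12$. The same holds for $\frac12\le|t|\le4$, because $\psi(x^*,t)=t^3+O(\epsilon)$.

Thus $(t^*,z(x^*,t^*))$ minimizes $\widetilde g(x^*,\cdot)$ over $K$. It is strictly feasible and interior to $K$. Its Hessian is singular because $\psi_t=0$ there. This proves (b).

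Finally, any $\mathcal X$ contains $I$ after an affine change of $x$. In any finite-dimensional space of smooth perturbations, (b) applies on a neighborhood of $0$. So pointwise SOSC at every $x$ is not prevalent for $n\ge2$, while it is prevalent for $n=1$ by (a). ∎

### B.6 Proof of Theorem 4.2

In this proof, $f$ denotes a lower-level objective in $\mathfrak B$. The graph of $\mathcal Y$ over $\mathcal X_0$ is compact, and strictly feasible points are dense in each $\mathcal Y(x)$. So $\mathcal Y$ is continuous, and $v_f(x)=\min_{\mathcal Y(x)}f(x,\cdot)$ is continuous in $(f,x)$. At a KKT point with active set $J$, the critical cone is $\{d:Ad\le0,\ \nabla f^\top d=0\}$.

Fix $J$ and an integer $N\ge1$. Call $f$ *bad at $x$* if SOSC fails at some global minimizer with $h_J=0$ and $h_l\le-1/N$ for all $l\notin J$. Otherwise call $f$ *good at $x$*.

The set of bad pairs $(f,x)$ is closed, because one can pass to the limit in the minimizers, the multipliers (A.1), and the unit critical directions. Consequently, the objectives that are good on a given compact set form an open subset of $\mathfrak B$.

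Fix $g\in\mathfrak B$. Steps 1–3 prove the following statement.

**Local repair.** *For each $x_0\in\mathcal X_0$ and $\epsilon>0$ there are $\delta>0$ and a neighborhood $U$ of $x_0$ in $\mathcal X_0$ with the following property. Suppose $\|f-g\|<\delta$, $f$ is good on a compact set $C$, and $\chi:\mathcal X_0\to[0,1]$ is continuous with support in $U$. Then there is $\widehat f\in\mathfrak B$ with $\|\widehat f-f\|<\epsilon$ that equals $f$ where $\chi(x)=0$ and is good on $C\cup\{\chi=1\}$.*

If $g$ is good at $x_0$, closedness of the bad pairs lets us take $\widehat f=f$. So assume that $g$ is bad at $x_0$, as witnessed by a minimizer $y_0$.

**Step 1 (Wells and their positions):** Choose a smooth $\beta:\mathbb R^m\to[0,1]$ that equals $1$ on $\{|z|\le2\}$ and is supported in $\{|z|<3\}$. For $w\in[0,1]$, put
$$
V(w,z)=\beta(z)\big(\min\{2w,1\}\,|z|^2-\max\{2w-1,0\}\big).
$$
Then $V(0,\cdot)=0$, and $V(1,z)\le-\frac34$ for $|z|\le\frac12$. Moreover,
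$$
\nabla_{zz}^2V=2I\quad\text{wherever }V<0. \tag{B.2}
$$
Fix $\kappa>0$ so small that $\kappa r^2V(w,\cdot/r)$ has $C^2$ norm less than $\epsilon/2$ for all $w$ and all $r\le1$.

By (F7), there is a unit critical direction $d$ at $y_0$ with $d^\top Hd=0$. By LICQ, there is a smooth curve $y(t)=y_0+td+O(t^2)$ with $h_J(x_0,y(t))=tAd$. It is feasible for small $t\ge0$. Since $\lambda_J^\top Ad=0$,
$$
g(x_0,y(t))=\mathcal L(x_0,y(t),\lambda)=v_g(x_0)+o(t^2).
$$
Put $y_j=y(20jr)$ for $j=0,\dots,n+1$, and let $B_j$ be the closed ball of radius $3r$ around $y_j$. For small $r$, the concentric balls of radius $6r$ are disjoint.

Choose $r$ small, and then $\delta<\kappa/4$ and $U$ small. The following then hold for all $x\in U$ and all $f$ with $\|f-g\|<2\delta$.

- **(I)** For each $j$ there is $y\in\mathcal Y(x)$ with $|y-y_j|\le r/2$ and $f(x,y)<v_f(x)+\kappa r^2/2$.
- **(II)** Let $\widehat f=f+\kappa r^2\sum_jV(w_j,(y-y_j)/r)$, with all $w_j\in[0,1]$. Then SOSC holds at every KKT point of $\widehat f(x,\cdot)$ that has active set $J$ and satisfies $\widehat f<f$.

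Property (I) follows from the expansion above and continuity.

For (II), such a point is close to $(x_0,y_0)$, and there $\nabla\widehat f-\nabla g=O(\delta+\kappa r)$. By (A.1), its multiplier $\widehat\lambda$ is close to $\lambda$. As $r$, $\delta$ and $U$ shrink, every limit of its unit critical directions is critical at $(x_0,y_0)$. By (F7) at $y_0$, once $r$, $\delta$ and $U$ are small enough, the form $\nabla^2g+\sum_i\widehat\lambda_i\nabla^2h_i$ is at least $-\kappa/2$ on these directions. By (B.2), the modulus for $\widehat f$ is at least $-\kappa/2-2\delta+2\kappa>0$.

**Step 2 (Keeping one ball free of minimizers):** Let $f$, $C$ and $\chi$ be as in the local repair statement. Choose continuous functions $\omega_j\ge0$ that vanish on $B_j$ and exceed $2\|g\|+4\delta$ where $|y-y_j|\ge4r$. Put
$$
m_j(x)=\min_{y\in\mathcal Y(x)}\big(f(x,y)+\omega_j(y)\big).
$$
These functions are continuous. By (I), for $x\in U$ the minimum is attained only where $|y-y_j|<4r$. The same is true for every objective within $2\delta$ of $g$.

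The map $\mathbf m=(m_j-m_0)_{j=1}^{n+1}:\mathcal X_0\to\mathbb R^{n+1}$ can be uniformly approximated by a continuous map $\mathbf m'$ that never vanishes. To see this, approximate $\mathbf m$ by a polynomial map on $\mathbb R^n$. Its image in $\mathbb R^{n+1}$ is null, so we can subtract a small vector outside that image.

Put $(c_1,\dots,c_{n+1})=\min\{2\chi,1\}(\mathbf m'-\mathbf m)$ and
$$
f_1=f+\sum_{j=1}^{n+1}c_j(x)\,\beta\Big(\frac{y-y_j}{2r}\Big).
$$
Take the approximation so close that $\|f_1-f\|<\min\{\delta,\epsilon/2\}$ and $f_1$ is still good on $C$.

Let $m_j^1$ be defined like $m_j$, with $f_1$ in place of $f$. On $U$ we have $m^1_0=m_0$ and $m_j^1=m_j+c_j$ for $j\ge1$. So on $\{\chi\ge\frac12\}$ the numbers $m_j^1(x)$ are not all equal. The continuous functions $a_j=m_j^1-v_{f_1}\ge0$ therefore satisfy $\max_ja_j>0$ on that set. If $a_j(x)>0$, then $f_1(x,\cdot)>v_{f_1}(x)$ on $\mathcal Y(x)\cap B_j$.

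**Step 3 (Lowering the wells):** Define continuous weights by
$$
w_j=(2\chi-1)\frac{a_j}{\max_la_l}\quad\text{on }\{\chi\ge\tfrac12\},\qquad w_j=0\quad\text{elsewhere},
$$
and set
$$
\widehat f=f_1+\kappa r^2\sum_jV\Big(w_j(x),\frac{y-y_j}{r}\Big).
$$
Then $\|\widehat f-f\|<\epsilon$, and $\widehat f=f$ where $\chi=0$.

Let $x\in C\cup\{\chi=1\}$. If $\chi(x)\le\frac12$, then $x\in C$ and $\widehat f(x,\cdot)=f_1(x,\cdot)$, so $\widehat f$ is good at $x$.

Otherwise $x\in U$. Call $B_j$ *used* if $w_j(x)>0$. The global minimizers of $f_1(x,\cdot)$ avoid the used balls, so $v_{\widehat f}(x)\le v_{f_1}(x)$. If $\chi(x)=1$, then some $w_j(x)=1$, and (I) makes this inequality strict.

Let $y$ be a global minimizer of $\widehat f(x,\cdot)$ with $h_J=0$ and $h_l\le-1/N$ for $l\notin J$.

- If $y$ lies in a used ball, then $\widehat f(x,y)\le v_{f_1}(x)<f_1(x,y)$. SOSC holds by (II), applied to $f_1$.
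- Otherwise $\widehat f(x,\cdot)=f_1(x,\cdot)$ near $y$. Then $v_{\widehat f}(x)=v_{f_1}(x)$, and $y$ is a global minimizer of $f_1(x,\cdot)$. This forces $\chi(x)<1$, so $x\in C$, and SOSC holds because $f_1$ is good on $C$.

This proves the local repair statement.

**Step 4 (From local to global):** By compactness and the Lebesgue number lemma, for each $\epsilon>0$ there is $\delta(\epsilon)>0$ such that local repair applies whenever $\|f-g\|<\delta(\epsilon)$ and the support of $\chi$ has diameter less than $\delta(\epsilon)$.

Given $\epsilon$, put $\epsilon_{2^n}=\epsilon/2$ and $\epsilon_{i-1}=\frac12\min\{\epsilon_i,\delta(\epsilon_i)\}$. Then $\sum_{1\le l<i}\epsilon_l<\delta(\epsilon_i)$ and $\sum_{l=1}^{2^n}\epsilon_l<\epsilon$.

Cover $\mathcal X_0$ by the closed cubes of a fine grid, and sort them into $2^n$ classes by the parities of their coordinates. For each cube choose a cutoff $\chi$ that equals $1$ on its intersection with $\mathcal X_0$. We can make the supports disjoint within each class, and of diameter less than $\min_i\delta(\epsilon_i)$.

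Start from $f=g$. At stage $i$, apply local repair with tolerance $\epsilon_i$ to all cubes of class $i$, taking $C$ to be the part of $\mathcal X_0$ covered by earlier classes. These changes have disjoint supports in $x$, so they can be made simultaneously. After $2^n$ stages the objective is good on $\mathcal X_0$ and lies within $\epsilon$ of $g$.

Thus, for each $(J,N)$, the objectives good on $\mathcal X_0$ form an open dense set. By Baire's theorem, the intersection $\mathcal G$ of these sets is a dense $G_\delta$. For $f\in\mathcal G$, SOSC holds at all global minimizers.

**Step 5 (Local minimizers):** Consider the countably many functions $\psi(y)=N'\big(1-\beta((y-c)/\varrho)\big)$, with $N'\in\mathbb N$, $c\in\mathbb Q^m$ and rational $\varrho>0$. Every local minimizer of $f(x,\cdot)$ is a global minimizer of $f(x,\cdot)+\psi$ for some such $\psi$ that vanishes near it. Hence the dense $G_\delta$ set $\bigcap_\psi(\mathcal G-\psi)$ has the property claimed in (a).

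**Step 6 (Smooth perturbations):** The objectives satisfying SCSC for every $x\in\mathcal X_0$ form an open set $\mathcal S\subset\mathfrak B$. Indeed, by LICQ, a limit of KKT points that have an active constraint with zero multiplier is again such a point. Choose $f\in\mathcal S\cap\mathcal G$ close to $g$.

We claim that the modulus at global minimizers has a positive lower bound, uniformly over $x$ and over a neighborhood of $f$. If not, there are $f_j\to f$ and global minimizers $(x_j,y_j)\to(x,y)$ of $f_j$, with a common active set $J$ and moduli tending to $0$.

The limit $y$ is a global minimizer of $f(x,\cdot)$, and its multiplier is supported in $J$. By SCSC, its active set is exactly $J$. A limit of unit critical directions attaining the moduli is then critical at $y$ and has zero curvature. This contradicts $f\in\mathcal G$.

Finally, smooth functions are dense in $\mathfrak B$, by a partition of unity in $x$ and polynomial approximation in $C^2(K)$. Choosing a smooth $g+s\in\mathcal S$ in the above neighborhood of $f$, as close to $f$ as we wish, proves (b). ∎
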